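# Multi-Source Domain Adaptation with Continuous Labels and Additive Noise: A Geometric View

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Gong, and Schölkopf (2015) model the target conditional $P^t_{X|Y}$ as a label-dependent linear mixture of $n$ source conditionals. They prove identifiability for finitely many classes under a linear independence assumption. We study how far this extends to a bounded continuous label when each source follows $X=f_i(Y)+N_i$, with $f_i$ bounded and injective and the noise law arbitrary. The source conditionals and the target feature distribution are taken as known.

The direct extension is false: independence can hold on every finite set of labels while infinitely many dimensions of the target remain undetermined. Our main result is that, for counting these dimensions, noise is no worse than a translation of the regression functions, provided the translated images have only simple crossings. For Lipschitz $f_i$ and almost all intercepts, the target is therefore identifiable when $\dim X>2\dim Y$, and this threshold cannot be lowered. For a scalar label and algebraic regression curves of degrees $d_i$ that share no component up to translation, at most $B=\sum_{i<l}d_id_l$ dimensions are undetermined, for all intercepts and all noise laws. An example attains this bound. In the same class, the worst-case minimax excess squared error with $m$ labeled target points is $\Theta(\min\{1,B/m\})$.

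---

Many quantities that one wants to predict are continuous causes of the measured features. Soil moisture, for instance, affects the spectrum recorded by a satellite. Both the response curve and the noise vary from region to region, and a new region may mix several known responses in proportions that depend on the moisture itself. Domain adaptation (DA) asks what can be learned about such a region from its unlabeled data.

For classification, Zhang, Gong, and Schölkopf (2015), henceforth ZGS, gave the following answer. Suppose each target class conditional is a linear mixture of the corresponding source conditionals (their Assumption $A_1$). Suppose also that the spans of the source conditionals of different classes are independent subspaces (their Assumption $A_2$). Then $P^t_X$ determines $P^t_{XY}$. They argue that $A_2$ is generic, since it concerns finitely many vectors in an infinite-dimensional space. With a continuous label this argument is lost, because one distribution must now determine $n$ unknown functions.

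Later multi-source results allow nonlinear changes but keep a categorical label (Stojanov et al. 2019; Ng et al. 2025). Continuous labels have been treated under target shift, where $P_{X|Y}$ is fixed (Zhang et al. 2013), and there identifiability is expressed as a completeness condition (Kim et al. 2024). The literature on mixtures covers particular families of kernels, notably Gaussian ones (Bruni and Koch 1985; Nguyen and Nguyen 2026). It also covers measures on unknown affine subspaces blurred by noise from a restricted family (Chakraborty and Nguyen 2026).

We consider additive noise models (Hoyer et al. 2009) in which every source has its own, unrestricted, noise law. Identifiability can then fail even when the regression curves are disjoint. Our first contribution is to bound the dimension of the failure by an intersection number, and to show that the bound is attained. To our knowledge, no finite bound was known for nonlinear mechanisms with unrestricted noise. Our second contribution is to find, up to a constant factor and in the worst case, how many target labels are needed to resolve what remains.

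## 1 Possible Situations and Their Ambiguity

The label takes values in a bounded Borel set $\mathcal Y\subset\mathbb R^q$, which is $[0,1]^q$ unless stated otherwise. In source $i\in\{1,\dots,n\}$,

$$X=f_i(Y)+N_i,\qquad N_i\text{ independent of }Y. \tag{1}$$

Throughout, $f_i:\mathcal Y\to\mathbb R^D$ is bounded, Borel and injective. The law $\nu_i$ of $N_i$ is any probability measure on $\mathbb R^D$; it need not have a density or any moments. The mixture assumption of ZGS reads as follows.

**$\mathbf A_1$.** There are functions $\alpha_i\in L^1(P^t_Y)$, possibly negative and summing to one, such that $P^t_{X|Y=y}=\sum_i\alpha_i(y)P^{(i)}_{X|Y=y}$.

As in their identifiability theorem, the source conditionals and $P_X^t$ are given. Table 1 lists the notation.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $S_i$ | closure of $f_i(\mathcal Y)$ |
| $\mathcal C$ | joint distributions that satisfy $A_1$ and have feature distribution $P^t_X$ |
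| $\kappa$ | dimension of the affine hull of $\mathcal C$, called the *ambiguity* |
| $\mathcal M$ | finite signed measures on $\mathbb R^D$ with compact support |
| $\hat\mu(z)$ | the entire function $\int e^{z\cdot x}\mu(dx)$, for $\mu\in\mathcal M$ and $z\in\mathbb C^D$ |

The target is identifiable exactly when $\kappa=0$. Let $\mu_i$ be the image of the measure $\alpha_iP^t_Y$ under $f_i$. Then $P^t_X=\sum_i\mu_i*\nu_i$. Since $f_i$ is injective, $P^t_{XY}$ is a linear function of $(\mu_1,\dots,\mu_n)$. Hence

$$\kappa\le\dim K,\qquad K=\Big\{\mu\in\mathcal M^n:\ \operatorname{supp}\mu_i\subset S_i,\ \sum_i\mu_i*\nu_i=0\Big\}. \tag{2}$$

A single source causes no ambiguity. For a compactly supported measure or Schwartz distribution $\mu$ and a probability measure $\nu$,

$$\mu*\nu=0\ \Longrightarrow\ \mu=0. \tag{3}$$

Indeed, the Fourier transform of $\nu$ is nonzero near the origin, and that of $\mu$ is entire. This argument is familiar in deconvolution (Meister 2007; Gassiat, Le Corff, and Lehéricy 2022). With several sources there are three situations.

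**Situation 1: changing $f_i$ and fixed noise.** By (3), the equation defining $K$ becomes $\sum_i\mu_i=0$. Mass can be exchanged only where the sets $S_i$ meet. If they meet at $c$ points, two sets at a time, then $\dim K=c$.

**Situation 2: fixed $f_i$ and changing noise.** Here the theorem of ZGS can apply to every finite set of labels and still fail for the continuum.

**Proposition 1.** *Let $f:[0,1]\to\mathbb R^D$ be injective and $C^1$. There are $D+1$ sources with $f_i=f$ and smooth positive noise densities such that:*

1. *for every finite set of labels, all the source conditionals at those labels are linearly independent;*
2. *for some target with nonnegative weights, $\kappa=\infty$, and the functions $\mathbb E_P[Y|X]$, $P\in\mathcal C$, span an infinite-dimensional space.*

The example rests on a differential identity among the conditionals. Le et al. (2026) study such identities as a cause of non-identifiability in infinite mixtures. Proofs not given in the text are in the Supplementary Material.

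**Situation 3: changing $f_i$ and changing noise.** Now disjoint curves can be confused. Let $Y\in[0,2\pi)$ and $f_i(y)=r_i(\cos y,\sin y)$, with $0<r_1<r_2$. Let $\nu_1$ be uniform on the centered disc of radius $r_2$, and $\nu_2$ uniform on that of radius $r_1$. For either coordinate $a$, the derivative $\partial_a\nu_2$ is a measure on $S_1$ and $\partial_a\nu_1$ is a measure on $S_2$. Moreover,

$$(\partial_a\nu_2)*\nu_1-(\partial_a\nu_1)*\nu_2=0 .$$

These two relations change the label density by nonzero multiples of $\cos y$ and $\sin y$. Thus $\kappa\ge2$ for the target with a uniform label and equal weights. The next section bounds how much ambiguity noise can create in this way.

## 2 DA with Changing Regression Functions & Noise

### 2.1 Model: Noise as a Translation

**Motivation** A deterministic noise translates $S_i$, and may thereby create intersections. One might expect a general noise law, which has infinitely many degrees of freedom, to do much more. We show that, when the intersections are nondegenerate, it does not.

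**Formulation** Given compact sets $T_1,\dots,T_n\subset\mathbb R^D$, a *crossing* is a point lying in at least two of them. A crossing $p$ is *simple* if it lies in exactly two sets $T_i,T_l$, and the map $(x,x')\mapsto x+x'$ is injective on a neighborhood of $(p,p)$ in $T_i\times T_l$. For example, a transversal intersection of two $C^1$ arcs in the plane is simple.

**Theorem 1.** *For any noise laws $\nu_1,\dots,\nu_n$ there are vectors $s_1,\dots,s_n\in\mathbb R^D$, depending only on these laws, with the following property. For any $f_1,\dots,f_n$ as in (1), if the sets $S_i+s_i$ have $c<\infty$ crossings and all of them are simple, then $\kappa\le\dim K\le c$.*

Since the $s_i$ do not depend on the $f_i$, general position arguments apply to the regression functions with the noise held fixed.

**Corollary 1.** *Fix arbitrary noise laws, and replace each $f_i$ by $f_i+b_i$, where $b=(b_1,\dots,b_n)\in\mathbb R^{nD}$.*

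1. *If $D>2q$ and the $f_i$ are Lipschitz, then for almost every $b$, every target satisfying $A_1$ is identifiable.*
2. *If $D=2q$ and the $f_i$ are $C^1$ on a neighborhood of $[0,1]^q$, then $\dim K<\infty$ for almost every $b$.*
3. *If $q\le D\le2q$, there are two linear maps $f_1,f_2$ and a nonempty open set of $b$ for which, under any common noise law, some target has $\kappa\ge1$. If $D<2q$, some target has $\kappa=\infty$.*

For a scalar label and generic intercepts, three features thus determine all $n$ weight functions, however large $n$ is.

### 2.2 A Bound for All Intercepts

The intercepts excluded by Corollary 1 can matter in practice. If preprocessing has made all source feature distributions equal, then the sets $S_i+s_i$ constructed in the proof of Theorem 1 have a common point. For $n\ge3$ this crossing is not simple. To cover all intercepts we take $q=1$ and assume the following.

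**$\mathbf A_2'$.** Each $S_i$ lies on a possibly reducible algebraic curve $\Gamma_i\subset\mathbb C^D$ of degree at most $d_i$. For $i\ne l$, no irreducible component of $\Gamma_i$ is a translate of a component of $\Gamma_l$.

The first requirement holds for piecewise polynomial $f_i$, including splines and ReLU networks, with $d_i$ the sum of the degrees of the pieces. The second says that the response changes shape or orientation between domains. Neither involves the noise.

**Theorem 2.** *Let (1), $A_1$ and $A_2'$ hold. Then, for all noise laws,*

$$\kappa\le\dim K\le B:=\sum_{i<l}d_id_l .$$

The number $B$ is Bézout's bound on the intersections of the noiseless curves. The theorem says that it survives when each curve is blurred by a different, arbitrary law. By Proposition 1, the condition on translates cannot be omitted.

### 2.3 Construction of Target Predictors

Let $\mathcal Y=[0,1]$, and suppose that we also receive $m\ge1$ independent labeled target points. Write $h_P(x)=\mathbb E_P[Y|X=x]$. The minimax excess squared error is

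$$\mathcal R_m=\inf_{\hat h}\ \sup_{P\in\mathcal C}\ \mathbb E\,\|\hat h-h_P\|^2_{L^2(P^t_X)} .$$

Suppose $\kappa<\infty$, fix $P_0\in\mathcal C$, and put $h_0=h_{P_0}$. All members of $\mathcal C$ have the same feature distribution, so $h_P-h_0$ is linear in $P-P_0$. These differences therefore span a subspace of $L^2(P^t_X)$ with an orthonormal basis $e_1,\dots,e_r$, where $r\le\kappa$. Consider the projection estimator

$$\hat h=h_0+\sum_{j=1}^r\Big(\frac1m\sum_{k=1}^m\big(y_k-h_0(x_k)\big)e_j(x_k)\Big)e_j .$$

Each coefficient is unbiased, and its variance is at most $1/m$ because $|Y-h_0(X)|\le1$. The predictor $h_0$ alone has error at most $1$. Hence

$$\mathcal R_m\le\min\{1,\kappa/m\}. \tag{4}$$

### 2.4 Special Case: Linear Mechanisms

If $f_i(y)=a_iy+b_i$ with pairwise nonparallel slopes, Theorem 2 gives $\kappa\le n(n-1)/2$. After a Fourier transform, the equation in (2) is then a weighted version of an abelian relation in web geometry. The number $n(n-1)/2$ is Bol's bound with the constant relations included, and this special case also follows from the classical argument by order of vanishing (see Pereira and Pirio 2015). Our proof for general curves instead passes to a limit in which the transforms describing the noise become exponentials.

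## 3 A Worst-Case Example

**Theorem 3.** *Let $n\ge2$, $D\ge2$ and $d_1,\dots,d_n\ge1$. There are sources satisfying (1) and $A_2'$, with piecewise affine, possibly discontinuous $f_i$ and smooth noise densities, and a distribution $P^t_X$, such that $\kappa=B$ and*

$$\mathcal R_m\ge\frac1{2304}\min\{1,B/m\}\qquad\text{for all }m\ge1 .$$

*Both conclusions hold even if $\mathcal C$ is restricted to targets with nonnegative weights and smooth label densities.*

Together with Theorem 2 and (4), this determines the worst-case ambiguity under $A'_2$ exactly, and the worst-case risk up to an absolute constant.

### 3.1 The ambiguity

In a plane of $\mathbb R^D$, choose pairwise nonparallel directions $a_1,\dots,a_n$. Take $d_i$ distinct lines in direction $a_i$, with no three of all these lines concurrent. There are exactly $B$ intersection points.

Split the sources into two groups so that at least $B/2$ of these points involve both groups. Such a split exists, because a random one achieves $B/2$ on average. Choose disjoint intervals $J_1,\dots,J_n$, inside $(0,1/3)$ for the first group and inside $(2/3,1)$ for the second.

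Cut $J_i$ into $d_i$ subintervals, one for each line of source $i$. On each subinterval let $f_i$ run along its line with velocity $v_i$, a multiple of $a_i$ common to all $d_i$ pieces. For $|v_i|$ large enough, we can arrange that every intersection point $p$ on the line is reached at a label $y_{ip}$ interior to the subinterval. Extend the first piece to $0$ and the last to $1$. Then $f_i$ is injective and $A_2'$ holds.

Let $Z_0\in\mathbb R^D$ and $Z_1,\dots,Z_n\in\mathbb R$ be independent, with smooth densities supported within distance $\eta$ of the origin. In the manner of a box spline (de Boor, Höllig, and Riemenschneider 1993), set

$$N_i=Z_0+\sum_{l\ne i}v_lZ_l,\qquad W=Z_0+\sum_{l=1}^nv_lZ_l .$$

Take $\eta$ so small that each $y_{ip}+Z_i$ stays in its subinterval and the cells $p+\operatorname{supp}W$ are disjoint.

Feeding the label $y_{ip}+Z_i$ to source $i$ produces $X=p+W$. The two sources meeting at $p$ thus give joint laws $Q_p^+$ and $Q_p^-$ with the same feature distribution and disjoint label supports. For $w\in[0,1]^B$, define

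$$P_w=\frac1B\sum_p\big(w_pQ_p^++(1-w_p)Q_p^-\big).$$

Each $P_w$ satisfies $A_1$ with nonnegative weights and has a smooth label density. All have the same feature distribution, which we take as $P^t_X$. The $B$ differences $Q^+_p-Q^-_p$ are nonzero and have disjoint supports, so $\kappa\ge B$. Theorem 2 gives equality.

### 3.2 The cost in target labels

We use Assouad's method (see Tsybakov 2009). Let $\varepsilon^2=\min\{1,B/m\}/8$. At points involving both groups put $w_p=(1+\sigma_p\varepsilon)/2$, with independent uniform signs $\sigma_p$. Elsewhere put $w_p=1/2$.

Flipping $\sigma_p$ changes the regression function only on the cell of $p$, and there by at least $\varepsilon/3$. The squared $L^2(P^t_X)$ distance is therefore at least $\varepsilon^2/(9B)$. The Kullback–Leibler divergence between the two laws of the sample is

$$\frac{m\varepsilon}{B}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4m\varepsilon^2}{B}\le\frac12 .$$

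By Pinsker's inequality, any guess of $\sigma_p$ is wrong with probability at least $1/4$.

Given $\hat h$, guess the sign whose regression function is nearer to $\hat h$ on the cell. A wrong guess implies squared error at least $\varepsilon^2/(36B)$ on that cell. Summing over at least $B/2$ cells gives $\mathcal R_m\ge\varepsilon^2/288$, which proves Theorem 3. ∎

## 4 Conclusion and discussions

For additive noise sources, the linear mixture model extends to continuous labels, but linear independence on finite sets of labels no longer suffices for identifiability. The ambiguity is controlled by intersections of translated regression functions. Under $A_2'$ its largest possible value is exactly $\sum_{i<l}d_id_l$.

Our results treat the source conditionals and $P^t_X$ as known. With finite source and unlabeled samples, recovery also involves an ill-posed deconvolution, whose rates we have not studied. The lower bound of Theorem 3 still applies in that setting. We also leave open whether the ambiguity is always finite for smooth non-algebraic curves that meet transversally, three or more at a point.

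## Supplementary Material

### S1 Reduction to compactly supported noise

**Lemma 1.** *There are nonzero $g_1,\dots,g_n\in\mathcal M$, depending only on $\nu_1,\dots,\nu_n$, such that every $\mu\in\mathcal M^n$ with $\sum_i\mu_i*\nu_i=0$ also satisfies $\sum_i\mu_i*g_i=0$.*

*Proof.* Under convolution, $\mathcal M$ is an integral domain, since $\mu\mapsto\hat\mu$ embeds it in the entire functions. Let $\mathbb F$ be its field of fractions. The tuples with $\sum_i\mu_i*\nu_i=0$ form an $\mathcal M$-module. Let $E\subset\mathbb F^n$ be its span over $\mathbb F$.

If $E$ contained the $i$th coordinate vector, clearing denominators would give a nonzero $\gamma\in\mathcal M$ with $\gamma*\nu_i=0$, contrary to (3). So among the linear forms vanishing on $E$, those with zero $i$th coefficient form a proper subspace.

A vector space over an infinite field is not a finite union of proper subspaces. Hence some form vanishing on $E$ has all its coefficients nonzero. Clearing their denominators gives the $g_i$. ∎

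### S2 Proofs of Theorem 1 and Corollary 1

We count leading terms, as one does with Gröbner bases. Order $\mathbb R^D$ lexicographically. For $\mu\in\mathcal M$, let $\operatorname{top}\mu$ be the largest point of its support, with $\operatorname{top}0=-\infty$. This is also the largest point of the convex hull of the support.

The Titchmarsh–Lions theorem (Hörmander 1990, Theorem 4.3.3) states that $\operatorname{conv}\operatorname{supp}(\mu*g)=\operatorname{conv}\operatorname{supp}\mu+\operatorname{conv}\operatorname{supp}g$ for compactly supported $\mu$ and $g$. This gives the first of the two rules

$$\operatorname{top}(\mu*g)=\operatorname{top}\mu+\operatorname{top}g,\qquad \operatorname{top}(\mu+\mu')\le\max\{\operatorname{top}\mu,\operatorname{top}\mu'\}, \tag{5}$$

and the second is immediate.

*Proof of Theorem 1.* Put $s_i=\operatorname{top}g_i$. Translate $S_i$ and the measures on it by $s_i$, and translate $g_i$ by $-s_i$. We may then assume $s_i=\operatorname{top}g_i=0$.

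For nonzero $\mu\in K$, write $\operatorname{top}\mu=\max_i\operatorname{top}\mu_i$. By Lemma 1 and (5), this maximum is attained by at least two indices, so it is a crossing. We prove the following claim.

*If $\mu,\mu'\in K$ have the same top $p$, then $\operatorname{top}(\mu'-\lambda\mu)<p$ for some real $\lambda$.*

The claim implies that the dimension of the subspace $\{\mu\in K:\operatorname{top}\mu\le p\}$ grows by at most one at each crossing $p$. Hence $\dim K\le c$.

Suppose that $p$ lies in $S_1$ and $S_2$, and therefore in no other set. Then $\operatorname{top}\mu_1=\operatorname{top}\mu_2=p$. The measure

$$\rho=\mu_1*g_1+\mu_2*g_2=-\sum_{i\ge3}\mu_i*g_i$$

has top smaller than $p$, and so does the corresponding measure $\rho'$ for $\mu'$. Let $\xi=\mu_1*\mu_2'-\mu_1'*\mu_2$. Then

$$\xi*g_1=\mu_2'*\rho-\mu_2*\rho' .$$

By (5), $\operatorname{top}\xi<2p$, so $\xi$ vanishes near $2p$.

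The measure $\xi$ is the image under addition of $\Omega=\mu_1\otimes\mu'_2-\mu'_1\otimes\mu_2$. The support of $\Omega$ is a compact subset of $S_1\times S_2$ on which both coordinates are at most $p$. Its only point that can sum to $2p$ is therefore $(p,p)$.

Take a small open neighborhood $O$ of $2p$ on which $\xi$ vanishes. By compactness, if $O$ is small enough, the points of $\operatorname{supp}\Omega$ with sum in $O$ lie in the neighborhood of $(p,p)$ where addition is injective. An injective continuous map cannot send a nonzero signed measure to zero. Hence $\Omega$ vanishes on the preimage of $O$.

It follows that $\mu_1\otimes\mu'_2=\mu'_1\otimes\mu_2$ on $O'\times O'$ for some open neighborhood $O'$ of $p$. Both $\mu_1$ and $\mu_2$ are nonzero on $O'$. So $\mu_1'=\lambda\mu_1$ and $\mu_2'=\lambda\mu_2$ on $O'$, with the same $\lambda$. No component of $\mu'-\lambda\mu$ has $p$ or a larger point in its support, which proves the claim. ∎

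*Proof of Corollary 1.* Let $\Phi_{il}(y,y')=f_i(y)-f_l(y')$. The translated sets with indices $i$ and $l$ meet at the solutions of

$$\Phi_{il}(y,y')=b_l+s_l-b_i-s_i. \tag{6}$$

*Part 1.* A Lipschitz image of $[0,1]^{2q}$ is null in $\mathbb R^D$. For almost every $b$ there is thus no crossing, and $K=0$ by Theorem 1.

*Part 2.* By Sard's theorem for $C^1$ maps between equal dimensions, the right side of (6) is a regular value for almost every $b$. Then (6) has finitely many solutions in the compact cube.

At each solution, the map $(y,y')\mapsto f_i(y)+f_l(y')$ also has an invertible derivative, so it is locally injective. Each $f_i$ is a homeomorphism onto its image, so addition is locally injective on the product of the two sets.

A point common to three sets forces two differences of intercepts to lie in a Lipschitz image of $[0,1]^{3q}$ in $\mathbb R^{4q}$. This image is null. For almost every $b$ all crossings are therefore simple, and Theorem 1 applies.

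*Part 3.* Take $f_1(y)=(y,0)$ and $f_2(y)=(0,y)$, padded with $D-q$ zeros. The linear map $\Phi_{12}$ is onto, so it sends the set of interior pairs with $y\ne y'$ to a nonempty open set. If $b_2-b_1$ lies in this set, then $P^{(1)}_{X|Y=y}=P^{(2)}_{X|Y=y'}$ for some $y\ne y'$. Taking this distribution as $P^t_X$ gives $\kappa\ge1$.

If $D<2q$, such pairs fill a segment along which both $y$ and $y'$ vary. Choose countably many of them with all labels distinct, and give each pair positive mass. The mass of each pair can be moved between its two labels independently of the others, so $\kappa=\infty$. ∎

### S3 Proof of Theorem 2

Let $\mathcal E$ be the ring of entire functions on $\mathbb C^D$ satisfying $|H(z)|\le Ce^{C|z|}$ for some $C$. It is closed under differentiation and contains $\hat\mu$ for every $\mu\in\mathcal M$. Write $\mathbb B(z,R)$ for a ball in $\mathbb C^D$, and $\mathbb B_R=\mathbb B(0,R)$.

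We first find large balls on which finitely many given functions look like exponentials.

**Lemma 2.** *Let $H_1,\dots,H_L\in\mathcal E$ be nonzero. There are points $z_k\in\mathbb C^D$ and vectors $\lambda_j\in\mathbb C^D$ such that no $H_j$ vanishes on $\mathbb B(z_k,k)$ and, locally uniformly in $\zeta$ as $k\to\infty$,*

$$\frac{\nabla H_j}{H_j}(z_k+\zeta)\to\lambda_j,\qquad\frac{H_j(z_k+\zeta)}{H_j(z_k)}\to e^{\lambda_j\cdot\zeta}.$$

*Proof.* After a common translation and multiplication by constants, assume $H_j(0)=1$ for all $j$. Fix one $H=H_j$. For $R\ge1$, the function $u_R(z)=R^{-1}\log|H(Rz)|$ is subharmonic, vanishes at $0$, and is bounded above on $\mathbb B_4$ uniformly in $R$.

The sub-mean inequality then bounds $\|u_R\|_{L^1(\mathbb B_4)}$. Testing against a cutoff function bounds the mass of $\Delta u_R$ on $\mathbb B_3$. On $\mathbb B_3$, the Riesz decomposition writes $u_R$ as the potential of this measure plus a harmonic function of bounded $L^1$ norm. The gradient of the potential kernel is locally integrable, so $\|\nabla u_R\|_{L^1(\mathbb B_1)}$ is bounded. All these bounds are uniform in $R$.

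Since $|\nabla u_R(z)|=|\nabla H/H|(Rz)$, rescaling gives a constant $C$ such that for all $R\ge1$:

- (a) the mean of $\psi=\sum_j|\nabla H_j/H_j|$ over $\mathbb B_R$ is at most $C$;
- (b) the positive measure $\theta=\sum_j\Delta\log|H_j|$ satisfies $\theta(\mathbb B_R)\le CR^{2D-1}$.

Lelong's inequality states that $\Delta\log|H|$ gives mass at least $c_D>0$ to the unit ball around any zero of $H$, where $c_D$ depends only on $D$ (Lelong and Gruman 1986, Chapter 2).

Fix $k$. If some $H_j$ vanishes in $\mathbb B(z,2k)$, then $\theta(\mathbb B(z,2k+1))\ge c_D$. By Fubini's theorem and (b), the set of such $z\in\mathbb B_R$ has volume $O(R^{2D-1})$. This is a vanishing fraction of $\mathbb B_R$ as $R\to\infty$.

By (a), Fubini's theorem and Markov's inequality, for large $R$ the mean of $\psi$ over $\mathbb B(z,2k)$ is at most $4C$ for at least half of the points $z\in\mathbb B_R$. Choose such a point $z_k$ for which $\mathbb B(z_k,2k)$ contains no zeros. On that ball $\psi$ is subharmonic, so $\psi\le4^{D+1}C$ on $\mathbb B(z_k,k)$.

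By Montel's theorem, along a subsequence each map $(\nabla H_j/H_j)(z_k+\cdot)$ converges locally uniformly to a bounded entire map. By Liouville's theorem the limit is a constant $\lambda_j$. Integration gives the second limit. ∎

Now take $r\ge1$ linearly independent elements of $K$. We must show $r\le B$. With $g_i$ from Lemma 1, the corresponding tuples $(\hat g_i\hat\mu_i)_{i\le n}$ span a complex vector space $V\subset\mathcal E^n$ of dimension $r$. Every $U\in V$ satisfies

$$\sum_iU_i=0,\qquad P(\partial)\big(U_i/\hat g_i\big)=0\ \text{ for each polynomial }P\text{ vanishing on }\Gamma_i. \tag{7}$$

The second identity holds because $P(\partial)\hat\mu_i$ is the transform of $P\mu_i=0$.

**Step 1: finitely many derivatives control all others.** Let $F_1,\dots,F_M$ be a basis for the span $\mathcal W$ of all components of elements of $V$. For each coordinate $a$ we build a monic differential operator $L_a$ in $\partial_a$ that annihilates $\mathcal W$, using the classical factorization of Frobenius.

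Start with $L_a=1$. For $j=1,\dots,M$, compute $w=L_aF_j$, and if $w\ne0$ replace $L_a$ by $(\partial_a-\partial_aw/w)L_a$. Each such $w$ is a ratio of nonzero elements of $\mathcal E$. Let $o_a$ be the order of the final operator.

Apply Lemma 2 to all these numerators and denominators, together with $\hat g_1,\dots,\hat g_n$. Let $\lambda_i$ denote the limit vector of $\hat g_i$. The coefficients of $L_a$ are polynomials in the functions $\partial_aw/w$ and their derivatives. Hence each derivative of each coefficient is bounded along the sequence $z_k$.

Let $\Lambda$ be the finite set of multi-indices $\gamma$ with $\gamma_a<o_a$ for all $a$. If $\gamma_a\ge o_a$, differentiating $L_aF=0$ expresses $\partial^\gamma F$ through derivatives of smaller total order. By induction on $|\gamma|$, there are constants $C_\gamma$ such that

$$|\partial^\gamma F(z_k)|\le C_\gamma\max_{\gamma'\in\Lambda}|\partial^{\gamma'}F(z_k)|\qquad\text{for all }F\in\mathcal W\text{ and all }k. \tag{8}$$

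**Step 2: passing to the limit without losing dimension.** By (8), the map $U\mapsto(\partial^\gamma U_i(z_k))_{i\le n,\gamma\in\Lambda}$ is injective on $V$. For each $k$, choose a basis $U^{k,1},\dots,U^{k,r}$ of $V$ whose images are orthonormal. By (8) and a diagonal argument, along a subsequence the limits

$$\tau^j_i(Q)=\lim_k\big(Q(\partial)U^{k,j}_i\big)(z_k)$$

exist for every $Q$ in the polynomial ring $\mathcal P=\mathbb C[x_1,\dots,x_D]$. The tuples of functionals $\tau^j=(\tau^j_i)_{i\le n}$ are linearly independent, because their values on the monomials $x^\gamma$, $\gamma\in\Lambda$, still form orthonormal vectors. By (7), $\sum_i\tau_i^j=0$.

Let $I_i\subset\mathcal P$ be the ideal of the translated curve $\Gamma_i+\lambda_i$. Take $Q\in I_i$ and put $P(x)=Q(x+\lambda_i)$, which vanishes on $\Gamma_i$. Write $P^{(\gamma)}$ for its partial derivatives. By (7) and Leibniz's rule,

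$$0=\sum_\gamma\frac1{\gamma!}\,\partial^\gamma\Big(\frac{\hat g_i(z_k)}{\hat g_i}\Big)(z_k)\cdot\big(P^{(\gamma)}(\partial)U_i^{k,j}\big)(z_k).$$

This sum is finite. By Lemma 2, the derivative of $\hat g_i(z_k)/\hat g_i$ appearing in it tends to $(-\lambda_i)^\gamma$. Taylor's formula then gives

$$0=\tau_i^j\big(P(x-\lambda_i)\big)=\tau^j_i(Q).$$

Thus the $\tau^j$ are $r$ independent linear functionals on $\bigoplus_i\mathcal P/I_i$ that vanish on the diagonal image of $\mathcal P$. So $r$ is at most the codimension $\delta$ of that image.

**Step 3: Bézout's bound.** Put $I_{<l}=I_1\cap\dots\cap I_{l-1}$. The exact sequences

$$0\to\mathcal P/(I_{<l}\cap I_l)\to\mathcal P/I_{<l}\oplus\mathcal P/I_l\to\mathcal P/(I_{<l}+I_l)\to0$$

give $\delta=\sum_{l=2}^n\dim\mathcal P/(I_{<l}+I_l)$.

Fix $l$ and let $e=d_1+\dots+d_{l-1}$. An irreducible variety of degree $d$ is the common zero set of polynomials of degree at most $d$ (Heintz 1983, Proposition 3). By $A_2'$, no two of the translated curves share a component. Taking generic linear combinations and then a product over components, we obtain $Q\in I_{<l}$ of degree at most $e$ that does not vanish identically on any component of $\Gamma_l+\lambda_l$. Multiplication by $Q$ is then injective on $A=\mathcal P/I_l$.

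Let $A_j$ be the image in $A$ of the polynomials of degree at most $j$. For large $j$, its dimension is the Hilbert polynomial $(\deg\Gamma_l)\,j+\text{const}$. Since $QA_{j-e}\subset A_j$, the image of $A_j$ in $A/QA$ has dimension at most

$$\dim A_j-\dim A_{j-e}\le e\,d_l .$$

Letting $j\to\infty$ gives $\dim\mathcal P/(I_{<l}+I_l)\le\dim A/QA\le e\,d_l$. Summing over $l$ yields $r\le\delta\le B$. ∎

### S4 Proof of Proposition 1

Let $p_0$ be the product of $D$ standard logistic densities, so that $|\partial_ap_0|\le p_0$. Use the noise densities $p_0$ and $p_a=p_0+\frac12\partial_ap_0$ for $a=1,\dots,D$. They are smooth and positive, and they integrate to one.

Suppose $\sum_j\sum_{a=0}^Dc_{ja}\,p_a(x-f(y_j))=0$ for finitely many distinct labels $y_j$. Then $T*p_0=0$, where

$$T=\sum_j\Big(\sum_{a=0}^Dc_{ja}+\frac12\sum_{a=1}^Dc_{ja}\partial_a\Big)\delta_{f(y_j)} .$$

By (3), $T=0$. The points $f(y_j)$ are distinct, so all $c_{ja}$ vanish. This proves part 1.

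For part 2, start from the target with a uniform label and equal weights, and let $p^t_X$ be its feature density. For a smooth function $u$ with compact support in $(0,1)$,

$$\partial_y\big[u(y)\,p_0(x-f(y))\big]=u'(y)\,p_0(x-f(y))-2u(y)\sum_{a=1}^D\big(f'(y)\big)_a\,(p_a-p_0)(x-f(y)).$$

The right side is a combination of the source conditionals with bounded coefficients depending only on $y$. The left side integrates to zero over $y$. Adding a sufficiently small multiple $\varepsilon$ of this function to the joint density therefore gives a member of $\mathcal C$ with nonnegative weights.

By integration by parts, the regression function changes by

$$-\frac{\varepsilon}{p^t_X(x)}\int_0^1u(y)\,p_0(x-f(y))\,dy .$$

By (3) and the injectivity of $f$, the integral is an injective linear function of $u$. These changes thus span an infinite-dimensional space, and $\kappa=\infty$. ∎
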